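# A Short Proof of the Optimal-Effort Theorem for Agents with Persistent Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents who face an algorithmic decision and can invest in their qualifications, although the investment pays off only gradually. For this setting, Xie, Tan, and Zhang (2024) proved that an agent gains from investing whenever a single parameter $C$ lies below a constant $m$, and that the best effort is then unique. Their proof determines the shape of a non-concave utility through a case analysis of its second derivative. We give a short proof that does not need this shape. Taking logarithms gives the incentive condition, together with the formula $m=\sup_{0<k<1}\ln(1+k)\ln(1/k)$ for the sharp threshold. Substituting the optimal value into the first-order condition gives uniqueness.

## 1 Introduction

Applicants for a loan, a job, or a university place often know the rule by which they will be judged, and they act on this knowledge. Some change only what the rule observes (Hardt et al. 2016), while others work to become better qualified (Kleinberg and Raghavan 2020). Real improvement takes time, so an applicant must weigh a cost paid now against an acceptance that comes later.

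Xie, Tan, and Zhang (2024) model this trade-off as a Stackelberg game. A decision-maker announces an acceptance threshold. Each agent then chooses an effort, which sets how fast its qualifications improve, and discounts the reward by the time spent waiting. Their main result (Thm. 4.1 of that paper) says when the agent invests and shows that the optimal investment is unique. Their analyses of policy design and manipulation build on it.

The difficulty is that the agent's utility is not concave, or even quasi-concave: a very small effort is worse than none. The first-order condition alone therefore does not identify the optimum. We avoid this difficulty by using the fact that *all global maximizers have the same utility*. This gives a second equation, and the two equations together have only one solution.

The paper makes the following contributions:

1. We prove the full theorem, starting from the dynamics. The proof differentiates the utility once and uses no case distinction or numerical computation (Sec. 4 and App. B.2).
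2. We give a formula for the sharp threshold $m$, which was previously defined implicitly and computed numerically (Sec. 4). The formula yields $0.3163<m<0.3164$ (App. A).

Sec. 5 recalls what the theorem implies for the decision-maker.

## 2 Related Work

### 2.1 Strategic Manipulation & Improvement

Hardt et al. (2016) studied classifiers facing agents who manipulate their features, and Kleinberg and Raghavan (2020) asked which kinds of effort an evaluation rule can induce. Harris, Heidari, and Wu (2021) let effort accumulate over several rounds. More recently, Huang, Alkarmi, and Liu (2026) studied discounting agents who move through a sequence of classifiers. These works use other utilities, and we know of no proof of the present theorem besides the original one.

### 2.2 Agent Dynamics

The update rule below comes from geometric models of opinion formation (Hązła et al. 2019; Gaitonde, Kleinberg, and Tardos 2021). Dean and Morgenstern (2022, Prop. 1) solved it for a fixed target. Lemma 3.1 is their result, which we reprove to keep the paper self-contained.

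### 2.3 S-Shaped Rewards with Linear Costs

The usual way to maximize an S-shaped reward minus a linear cost is to show that the marginal reward has a single peak. The objective then falls, possibly rises, and falls again; see, e.g., Srivastava et al. (2010).

The proof of Xie, Tan, and Zhang (2024, App. F.1) is of this kind. It computes two derivatives of the utility and separates two cases according to whether there is an inflection point. It then evaluates the first derivative at that point, differentiates the resulting auxiliary function, and locates the root of that function. A further monotonicity argument produces $m$. We keep their parameter $C$ and their variable $z=\ln(1+k)$. Of the steps just listed, we need only the first derivative.

## 3 Problem Formulation

We use the model of Xie, Tan, and Zhang (2024). An agent's *qualification profile* at time $t$ is a unit vector $q_t\in[0,1]^n$, and the decision-maker's *ideal profile* is a unit vector $d\in[0,1]^n$.

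**Decision-maker's policy.** The agent is accepted once the similarity $x_t=q_t^Td$ reaches a threshold $\theta$. The agent's problem concerns the range

$$0<x_0<\theta<1,$$

which is also the range implicit in the original statement and proof. Outside it, the agent is either accepted at once or never accepted, whatever the effort.

**Agent qualification dynamics.** At time $0$ the agent chooses an effort $k\in[0,1]$, after which

$$\widetilde q_{t+1}=q_t+k\,x_t\,d,\qquad q_{t+1}=\frac{\widetilde q_{t+1}}{\|\widetilde q_{t+1}\|_2}.\tag{1}$$

Let $\rho(x)=\sqrt{x^{-2}-1}$. This function is strictly decreasing on $(0,1]$, and $\rho(x_t)$ is the tangent of the angle between $q_t$ and $d$.

**Lemma 3.1 (Evolution of similarity; Dean and Morgenstern 2022).** *Under (1), $x_t>0$ and $\rho(x_t)=\rho(x_0)/(1+k)^t$ for all $t$.*

The proof is in App. B.1.

**Agent's utility & action.** By Lemma 3.1, an agent with effort $k>0$ has $x_t\ge\theta$ exactly when

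$$t\ge H:=\frac{\ln\big(\rho(x_0)/\rho(\theta)\big)}{\ln(1+k)}.$$

As in the original model, the waiting time is taken to be the real number $H$. Given a discounting factor $r>0$, the utility is $(1+r)^{-H}-k$, that is,

$$U(k)=e^{-C/\ln(1+k)}-k,\qquad C=C(\theta,r,x_0):=\ln(1+r)\,\ln\frac{\rho(x_0)}{\rho(\theta)}>0.\tag{2}$$

An agent who makes no effort pays nothing and is never accepted, so $U(0)=0$. With this value, $U$ is continuous on $[0,1]$.

**Objective.** We want to determine when $U$ takes a positive value, and to show that it then has exactly one maximizer.

## 4 Improvement & Optimal Effort

This section states the theorem and explains the two steps of its proof. Define

$$m:=\sup_{0<k<1}\ \ln(1+k)\,\ln\frac1k.\tag{3}$$

We have $0<m\le1$, because $0<\ln(1+k)<k$ and $0<\ln(1/k)<1/k$ for $0<k<1$.

**Theorem 4.1 (Improvement & optimal effort).** *Some effort $k>0$ gives the agent positive utility if and only if $C(\theta,r,x_0)<m$. In that case $U$ has exactly one maximizer $k^*$ on $[0,1]$, and $k^*\in(0,1)$.*

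This is Thm. 4.1 of Xie, Tan, and Zhang (2024), with the threshold made explicit and the converse included in the statement. The converse shows that no larger constant can replace $m$. The complete proof is in App. B.2.

The incentive condition comes from solving the inequality $U(k)>0$ for $C$:

$$U(k)>0\iff C<\ln(1+k)\,\ln\frac1k\qquad(0<k<1).\tag{4}$$

For uniqueness, let $u=\max U$. At any maximizer the discounted reward equals $k+u$, so it can be eliminated from the first-order condition. In the variable $z=\ln(1+k)$, what remains is

$$z^2+C(1-u)\,e^{-z}=C.\tag{5}$$

The left side is convex and is less than $C$ at $z=0$. It can therefore equal $C$ for at most one $z>0$.

## 5 Decision-Maker's Policy

Thm. 4.1 tells the decision-maker which agents respond to a given threshold. Solving $C<m$ for $x_0$ shows that an agent with $0<x_0<\theta$ gains from investing exactly when

$$x_0>x^*(\theta):=\frac{\theta}{\sqrt{\theta^2+E\,(1-\theta^2)}},\qquad E:=\exp\left(\frac{2m}{\ln(1+r)}\right)>1.$$

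If $x_0$ has a continuous density $f$ on $[0,1]$, the total improvement in the population is

$$U_d(\theta)=\int_{x^*(\theta)}^{\theta}(\theta-x)\,f(x)\,dx.$$

**Corollary 5.1 (Existence of optimal threshold).** *The function $U_d$ attains a positive maximum on $[0,1]$, and all its maximizers lie in $(0,1)$. The maximizer is unique if $U_d'$ has only one zero in $(0,1)$.*

This is Thm. 5.1 of Xie, Tan, and Zhang (2024). We include it to complete the solution of the game, and the argument in App. B.3 is essentially theirs.

## 6 Conclusions & Limitations

The agent's best response under persistent improvement can be characterized without tracing the graph of the utility. Equivalence (4) decides whether effort pays, and equation (5) shows that the best effort is unique.

Like the original theorem, ours concerns exponential discounting, a linear cost, and a real-valued waiting time. Rounding $H$ up to an integer gives a different utility, about which we make no claim. We also do not revisit the manipulation and forgetting extensions of the model.

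## A Numerical Value of $m$

This appendix is not used in the proofs. Let $\varphi(k)=\ln(1+k)\ln(1/k)$. For $0<k<1$,

$$\varphi''(k)=\frac{\ln(1+k)}{k^2}-\frac{2}{k(1+k)}-\frac{\ln(1/k)}{(1+k)^2}<\frac1k-\frac{2}{k(1+k)}<0,$$

so $\varphi$ is concave. Direct evaluation gives

$$\varphi'(0.31)>0,\qquad -0.0044<\varphi'(0.32)<0,\qquad 0.31634<\varphi(0.32)<0.31635.$$

The supremum in (3) is thus attained in $(0.31,0.32)$. Bounding $\varphi$ by its tangent at $0.32$ gives

$$0.31634<m<0.31635+0.01\cdot0.0044<0.3164.$$

This agrees to within $10^{-4}$ with the value $0.3164$ reported by Xie, Tan, and Zhang (2024).

## B Proofs

### B.1 Proof of Lemma 3.1

Suppose $x_t>0$, and write $q_t=x_td+w_t$ with $w_t\perp d$, so that $\rho(x_t)=\|w_t\|_2/x_t$. By (1), $\widetilde q_{t+1}=(1+k)x_td+w_t$. Normalization scales both components by the same positive number. Hence $x_{t+1}>0$ and $\rho(x_{t+1})=\rho(x_t)/(1+k)$, and the lemma follows by induction. ∎

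### B.2 Proof Details of Thm. 4.1

**Incentive to improve.** By (2), $U(1)<0=U(0)$. For $0<k<1$, taking logarithms gives

$$U(k)>0\iff-\frac{C}{\ln(1+k)}>\ln k\iff C<\ln(1+k)\,\ln\frac1k.$$

By (3), $U$ therefore takes a positive value if and only if $C<m$.

**Existence of an optimal effort.** Let $C<m$. The continuous function $U$ attains a maximum $u$ on $[0,1]$. We have just shown that $u>0$, so every maximizer lies in $(0,1)$. Also $u<1$, by (2).

**Uniqueness.** Let $k$ be any maximizer and put $z=\ln(1+k)>0$. The equations $U(k)=u$ and $U'(k)=0$ read

$$e^{-C/z}=e^z-(1-u)\qquad\text{and}\qquad C\,e^{-C/z}=z^2e^z.$$

Substituting the first into the second and dividing by $e^z$ gives

$$g(z):=z^2+C(1-u)\,e^{-z}=C.$$

The function $g$ is the same for every maximizer. It is convex because $u<1$, and $g(0)<C$ because $u>0$. If two maximizers gave $0<z_1<z_2$, then convexity would yield

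$$C=g(z_1)\le\Big(1-\frac{z_1}{z_2}\Big)g(0)+\frac{z_1}{z_2}\,g(z_2)<C,$$

a contradiction. ∎

### B.3 Proof of Corollary 5.1

The function $x^*$ is smooth on $[0,1]$, fixes $0$ and $1$, and satisfies $x^*(\theta)<\theta$ in between. Hence $U_d$ is continuously differentiable and $U_d(0)=U_d(1)=0$. Since $f$ is a density, $f(\theta)>0$ for some $\theta\in(0,1)$, and continuity of $f$ gives $U_d(\theta)>0$ for this $\theta$. The maximum of $U_d$ is therefore positive, so every maximizer lies in $(0,1)$ and is a zero of $U_d'$. ∎
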